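\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf When label information cancels: sharp consistency conditions for joint association and classification analysis with missing views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint association and classification analysis (JACA) can be fitted when some subjects lack views or labels, but its consistency theory is for complete data. We determine how far that theory extends. We assume that each view has full discriminant rank and that its discriminant scores are uncorrelated with the other views within classes. For three or more classes, we give three sharp conditions for the population solution to span the discriminant subspaces in every such model. First, this holds for all sampling proportions exactly when the graph of jointly observed blocks, assumed connected, has no cycle of length five or more. Second, if every pair of views is observed, it holds for all allocations of labels exactly when the pair frequencies have product form. Third, it holds whenever each view puts a share of at least $a_*$ of its weight on the labels, where the optimal universal constant satisfies $0.15<a_*\le0.16$. We also construct a Gaussian example with seven views in which, with high probability, the fitted scores of a nearly perfect view are nearly useless for every mixing weight in $(0,1)$ and every common group-lasso penalty. Discarding one eighth of the subjects restores consistency. The failures require class signals that do not commute across views, a case that the original factor model excludes. For fixed weights, exact cancellation occurs on a null set of signals.
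\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-omics studies rarely run every assay on every subject. In the breast cancer data analyzed by \citet{ZG}, fewer than half of the subjects have all four views together with a subtype label. Their method, JACA, handles this without imputation. It fits class scores in each view and penalizes disagreement between views, so each term of the objective involves only two blocks of data. The semi-supervised version, ssJACA, evaluates each term on the subjects for whom both blocks are available.

The theory for JACA has two steps. Lemma~1 of \citet{ZG} identifies the population solution with the discriminant vectors, up to transformations that do not affect classification. Their Theorem~3 then bounds the distance from the estimator to the population solution. Both results concern complete data. One might expect missing blocks to affect only the second step, since each term of the objective is still correctly specified.

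In this work, we show that the first step can fail, and we find when it does. With $K\ge3$ classes, different views may be best at separating different classes. Label information that passes through several such views is rotated, and it can return to a view pointing against the information that arrives by another route. The two contributions can then cancel. This happens even when the views are Gaussian and independent given the class.

We make four contributions, all under Assumption~\ref{a:model} below and for $K\ge3$. Form a graph whose vertices are the label and the views, with an edge between blocks that are observed together, and suppose that it is connected. First, ssJACA is Fisher consistent for all sampling proportions if and only if this graph has no cycle of length five or more. Thus three views are always safe, and four are not. Second, positive weights on all pairs of views are safe for every allocation of labels if and only if they have product form. Third, there is a sharp universal threshold, between $0.15$ and $0.16$, for the share of weight on the labels that guarantees consistency. The last two results bear on two questions raised by \citet{ZG}: how to weight the views, and how to choose the mixing parameter $\alpha$. Fourth, we give an example in which no choice of $\alpha\in(0,1)$ and of a common penalty repairs the estimator.

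For fixed weights, the signals that cancel exactly form a null set, and near this set the population solution is arbitrarily close to losing rank. For suitable sampling proportions, there is also an open set of signals each of which loses rank at some value of $\alpha$.

Section~\ref{sec:pop} turns consistency into a geometric problem on a graph, and Section~\ref{sec:theory} gives the three sharp conditions. Section~\ref{sec:ring} presents the example for the penalized estimator. Section~\ref{sec:tcga} checks the conditions on two cancer datasets, and Section~\ref{sec:disc} is a discussion. All proofs are in the Appendix.

\subsection{Relation to prior work}

Agreement penalties are used in co-regularization \citep{SNB}, collaborative regression \citep{GT}, canonical variate regression \citep{Luo} and cooperative learning \citep{Ding}. \citet{RB} and \citet{Ding} quantify their benefit for a scalar prediction and two views. \citet{WZ} show that co-regularization may fail because it prefers agreeing classifiers to optimal ones. Our mechanism is different. In our models the agreement penalty never moves the population solution out of the discriminant subspace, and nothing fails with two classes or with at most three views. We know of no earlier characterization of consistency for such methods in terms of the missing pattern.

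The closest result is Lemma~1 of \citet{ZG}, and our Lemma~\ref{l:reduce} extends the calculation behind it to general weights. Their factor model makes the class signals of all views diagonal in a single basis. Remark~\ref{r:commute} explains why this is a restriction when $K\ge3$. Our results show that it can be removed for complete data, but not for general block-missing data.

We use two ideas from matrix analysis. Section~\ref{sec:ring} relies on the fact that $-I_2$ is a product of five positive definite matrices, which is due to \citet{Bal}; \citet{AG} give constructions with factors of equal spectrum. The planar chains in Section~\ref{sec:alpha} resemble the spirals that arise in the study of products of projections \citep{Swa}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{1,2}$ for the sum of the norms of the rows of $W$. The column space of $W$ is $\col(W)$, and $P_W$ is the orthogonal projection onto it. Positive definite matrices are symmetric, and $\prec,\preceq$ denote the positive definite order. Cycles in graphs have distinct vertices and may have chords. Throughout, $r=K-1$.

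\section{Population formulation}\label{sec:pop}

\subsection{Discriminant vectors and signal matrices}

Let $y\in\{1,\dots,K\}$ have positive class probabilities. Let $u_y\in\R^r$ be a coding of the class with mean zero and identity covariance. The views $x_d\in\R^{p_d}$, $d=1,\dots,D$, where $D\ge2$, have mean zero, finite fourth moments and covariance matrices $\Sigma_d$. Define
\[
\Delta_d=\E(x_du_y^\top),\qquad \xi_d=x_d-\Delta_du_y,\qquad \Theta_d=\Sigma_d^{-1}\Delta_d,\qquad B_d=\Delta_d^\top\Sigma_d^{-1}\Delta_d .
\]
Then $\xi_d=x_d-\E(x_d\mid y)$, and $\col(\Theta_d)$ is the discriminant subspace of view $d$. We call $B_d$ the signal matrix. Its eigenvalues are the squared canonical correlations between the view and the class.

\begin{assumption}\label{a:model}
The covariance matrix of $(\xi_1,\dots,\xi_D)$ is positive definite, each $\Delta_d$ has rank $r$, and $\E(\xi_d\xi_l^\top)\Theta_l=0$ for $d\ne l$.
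\end{assumption}

The last condition holds when the views are uncorrelated within classes. It also holds in the factor model of \citet{ZG}, which allows further shared factors. Assumption~\ref{a:model} gives $0\prec B_d\prec I$. Conversely, any such matrices are the signal matrices of the Gaussian model
\begin{equation}\label{eq:gauss}
x_d=B_d^{1/2}u_y+(I-B_d)^{1/2}e_d,
\end{equation}
where $e_1,\dots,e_D$ are independent $N(0,I_r)$ vectors that are independent of $y$. All our counterexamples have this form, possibly with independent $N(0,1)$ noise variables added to one view.

\begin{remark}\label{r:commute}
The factor model of \citet{ZG} also requires all $B_d$ to be diagonal. Their Theorem~1 derives this form for views that are uncorrelated within classes. However, its proof rotates $u_y$ by a matrix that depends on $d$, and one rotation serves all views only if the $B_d$ commute. This is automatic for $K=2$ and exceptional for $K\ge3$.
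\end{remark}

\subsection{Semi-supervised JACA as a problem on a graph}

We treat the label as block $0$. There are $n$ independent subjects, and for subject $i$ we observe a nonrandom set of blocks $\Oc_i\subseteq\{0,\dots,D\}$. For $\alpha\in(0,1)$, the ssJACA estimator $\widehat W$ minimizes\footnote{The display in Section~4 of \citet{ZG} has $\alpha$ in front of both sums. We use $1-\alpha$ in the second, as in their complete-data objective.}
\begin{equation}\label{eq:ss}
\begin{split}
&\frac{\alpha}{2nD}\sum_{d=1}^D\ \sum_{i:\,0,d\in\Oc_i}\|\widetilde y_i-W_d^\top x_{id}\|^2\\
&\quad+\frac{1-\alpha}{2nD(D-1)}\sum_{1\le d<l\le D}\ \sum_{i:\,d,l\in\Oc_i}\|W_d^\top x_{id}-W_l^\top x_{il}\|^2+\sum_{d=1}^D\lambda_d\|W_d\|_{1,2}
\end{split}
\end{equation}
over $W_d\in\R^{p_d\times r}$. The scores $\widetilde y_i$ are functions of the observed labels with $\max_i\|\widetilde y_i-u_{y_i}\|=O_p(n^{-1/2})$. This covers the coding by empirical class frequencies used in JACA.

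Suppose that blocks $d$ and $l$ are observed together on a fraction $\nu_{dl}+O(n^{-1/2})$ of the subjects. Define symmetric weights by $w_{dd}=0$ and
\[
w_{0d}=\frac{\alpha\nu_{0d}}{D},\qquad w_{dl}=\frac{(1-\alpha)\nu_{dl}}{D(D-1)}\quad(1\le d<l),\qquad w_d=\sum_{l=0}^Dw_{dl}.
\]
The \emph{observation graph} has vertices $0,\dots,D$ and an edge wherever $w_{dl}>0$. We always assume that it is connected. For any $\alpha$, every array of nonnegative weights arises up to a common factor, by observing two blocks per subject. Arbitrary weights also arise from reweighting the terms of \eqref{eq:ss}. The population solution $W^*$ minimizes
\begin{equation}\label{eq:poploss}
\frac12\sum_{d=1}^Dw_{0d}\,\E\|u_y-W_d^\top x_d\|^2+\frac12\sum_{1\le d<l\le D}w_{dl}\,\E\|W_d^\top x_d-W_l^\top x_l\|^2 .
\end{equation}

\begin{lemma}\label{l:reduce}
For any $0\preceq B_d\preceq I$, the system
\begin{equation}\label{eq:system}
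V_0=I,\qquad V_d=B_dM_d,\qquad M_d=\sum_{l=0}^D\frac{w_{dl}}{w_d}V_l\qquad(d=1,\dots,D)
\end{equation}
has a unique solution. Under Assumption~\ref{a:model}, $W^*$ is unique and $W_d^*=\Theta_dM_d$. If in addition the $B_d$ commute, then every $M_d$ is positive definite.
\end{lemma}

Thus $W_d^*$ always lies in the correct subspace, and the only question is whether it spans that subspace.

\begin{defin}
The weights $w$ are \emph{Fisher consistent} for $K$ classes if $\col(W_d^*)=\col(\Theta_d)$ for all $d$ in every $K$-class model that satisfies Assumption~\ref{a:model}.
\end{defin}

By Lemma~\ref{l:reduce}, all weights are Fisher consistent for two classes. The next result shows that the definition governs the estimator. In fixed dimension, the penalty in Theorem~3 of \citet{ZG} is of order $n^{-1/2}$.

\begin{prop}\label{p:sample}
Fix $\alpha$ and the proportions $\nu_{dl}$. If $w$ is Fisher consistent, then $\|P_{\widehat W_d}-P_{\Theta_d}\|=O_p(n^{-1/2})$ for all $d$, in every fixed model satisfying Assumption~\ref{a:model} and for all nonrandom penalties of order $O(n^{-1/2})$. Otherwise, there are such a model and a view $d$ for which $\|P_{\widehat W_d}-P_{\Theta_d}\|$ does not tend to zero in probability for any such penalties.
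\end{prop}

Our main tool eliminates the signal matrices from the problem.

\begin{defin}
Given $f_0,\dots,f_D\in\R^r$, let $g_d=\sum_{l=0}^Dw_{dl}(f_l-f_d)$. The vectors form a \emph{cancellation} if $f_0\ne0$, if $f_d=0$ for at least one view, and if every view $d\ge1$ satisfies
\begin{equation}\label{eq:cancel}
\ip{f_d}{g_d}>0\qquad\text{or}\qquad f_d=g_d=0 .
\end{equation}
\end{defin}

\begin{lemma}\label{l:cancel}
The weights $w$ are Fisher consistent for $K$ classes if and only if they admit no cancellation in $\R^{K-1}$. Given a cancellation, there is a model \eqref{eq:gauss} with $V_df_0=f_d$ for all $d$. In this model, $W_d^*f_0=0$ exactly for the views with $f_d=0$, and their signal matrices can be chosen arbitrarily in $0\prec B_d\prec I$.
\end{lemma}

In particular, the view that loses a discriminant direction can be as informative as we please.

\section{Fisher consistency}\label{sec:theory}

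\subsection{Missing patterns}

We first fix the observation graph and let the weights vary.

\begin{thm}\label{t:graph}
Let $K\ge3$ and consider a connected graph on $\{0,\dots,D\}$. Every choice of positive weights on its edges is Fisher consistent if and only if the graph has no cycle of length five or more.
\end{thm}

The criterion depends neither on the position of the label nor on the value of $K\ge3$. It holds for all trees and for all studies with at most three views. It fails for four views as soon as a positive fraction of the subjects is completely observed.

\begin{remark}\label{r:marker}
A limiting case shows the mechanism. Take the cycle $0,1,2,3,4,0$ with unit weights, except that $w_{04}=\omega$. Let views $1,2,3$ each indicate one of three equally likely classes. Then $B_l=v_lv_l^\top$ for unit vectors with $\ip{v_k}{v_l}=-1/2$, $k\ne l$. With $B_4=0$, the solution of \eqref{eq:system} is
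\[
V_1=\tfrac{15}{28}v_1v_1^\top,\quad V_2=-\tfrac4{28}v_2v_1^\top,\quad V_3=\tfrac1{28}v_3v_1^\top,\qquad \det M_4=\frac{\omega(\omega-1/56)}{(1+\omega)^2}.
\]
The determinant is negative for $\omega<1/56$. By continuity, it stays negative for some positive weights on all ten pairs and an open set of matrices $0\prec B_d\prec I$. Now keep the sampling proportions fixed and let $\alpha\to1$. Then $M_4\to I$, so every model in this open set loses rank at some $\alpha$. In contrast, for fixed weights $\det M_d$ is a rational function of the signal matrices. It is not identically zero by Lemma~\ref{l:reduce}, so it vanishes on a null set.
\end{remark}

\subsection{View-specific weights}

Next, we fix the weights between views and let the label weights vary.

\begin{thm}\label{t:product}
Let $K\ge3$ and fix $w_{dl}>0$ for all $1\le d<l\le D$. The weights are Fisher consistent for every nonzero, nonnegative $(w_{01},\dots,w_{0D})$ if and only if there are $c_1,\dots,c_D>0$ such that
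\[
w_{dl}=c_dc_l\qquad(1\le d<l\le D).
\]
If there are no such numbers, then consistency fails for some strictly positive label weights.
\end{thm}

The product form holds for complete data, and when only labels are missing. Hence Lemma~1 of \citet{ZG}, read as a statement about column spaces, remains true without commutativity. The product form also holds when the views are missing independently of one another. Any departure from it, however small, allows failure for some allocation of the labels.

\subsection{Selection of the mixing parameter}\label{sec:alpha}

Finally, we constrain only the \emph{label shares} $a_d=w_{0d}/w_d$. Call a sequence of vectors $c_0,c_1,\dots$ a \emph{chain} if $\|c_0\|=1$ and $\|c_k\|^2\le\ip{c_k}{c_{k-1}}$ for all $k\ge1$. Successive orthogonal projections of a unit vector are an example. Define
\begin{equation}\label{eq:astar}
\gamma_*=\sup\Big\{\gamma\in[0,1):\ \sum_{k\ge0}\gamma^k\ip{c_0}{c_k}\ge0\text{ for every chain in }\R^2\Big\},\qquad a_*=1-\gamma_* .
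\end{equation}

\begin{thm}\label{t:share}
The constant satisfies $0.15<a_*\le0.16$, and the following hold.
\begin{enumerate}
\item If $a_d\ge a_*$ for all views, then $w$ is Fisher consistent for every $K$. Moreover, under Assumption~\ref{a:model}, all singular values of each $M_d$ are at least $a_*(1-\max_{1\le l\le D}\|B_l\|)$.
\item For every $a<a_*$, there are a number of views $D$ and weights with all $a_d\ge a$ that are not Fisher consistent for any $K\ge3$.
\end{enumerate}
\end{thm}

Suppose that, for each view, at least a fraction $\ell$ of the subjects with that view are labeled. Then $a_d\ge\alpha\ell/(\alpha\ell+1-\alpha)$. \citet{ZG} recommend $\alpha\in[0.5,0.7]$ on empirical grounds. By Theorem~\ref{t:share}, $\alpha=0.5$ is safe if $\ell\ge0.20$, and $\alpha=0.7$ is safe if $\ell\ge0.09$. This holds for any missing pattern and any numbers of views and classes.

\section{Failure along the regularization path}\label{sec:ring}

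If some views are never labeled, increasing $\alpha$ need not help. In the \emph{ring design}, we observe $m$ subjects on each of the pairs $\{1,2\},\dots,\{D-1,D\},\{D,1\}$, and $m$ further subjects on view~$1$ and the label.

\begin{thm}\label{t:ring}
Consider three equally likely classes and the ring design with $D=7$, so that $n=8m$. For every $\varepsilon\in(0,1)$, there is a model that does not depend on $m$, satisfies Assumption~\ref{a:model}, and has independent Gaussian views given the class, with the following properties.
\begin{enumerate}
\item The Bayes error based on $x_4$ is at most $\varepsilon$.
\item For all large $m$, with probability at least $1-\varepsilon$, the following holds simultaneously for all $\alpha\in(0,1)$ and all penalties with $0\le\lambda_d\le\lambda_4$, $d=1,\dots,7$. Every rule that classifies a new subject from $\widehat W_4^\top x_4$ has error at least $2/3-\varepsilon$.
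\item If the $m$ subjects on any one pair of views are discarded, then $\|P_{\widehat W_4}-P_{\Theta_4}\|=O_p(n^{-1/2})$ for every fixed $\alpha$ and all nonrandom penalties of order $O(n^{-1/2})$.
\end{enumerate}
\end{thm}

Part~2 covers any data-driven choice of $\alpha$ and of a common penalty. It also covers the penalties in Theorem~3 of \citet{ZG}, because view~$4$ has the most variables. It does not cover arbitrary view-specific penalties, which can cut the ring by removing a view, or an added ridge term.

The views that carry the label information to view~$4$ are weak in this example. The population failure does not need weak views if the ring is longer.

\begin{prop}\label{p:strong}
For every $b<1$, there are $D$ and a three-class model \eqref{eq:gauss} with $B_l\succeq bI$ for all views such that, in the ring design, one view $d$ has $W_d^*=0$ for every $\alpha\in(0,1)$.
\end{prop}

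\section{Application to the TCGA missing patterns}\label{sec:tcga}

Our conditions on the weights can be checked from sample counts. The colorectal cancer data in \citet{ZG} have two views, so Theorem~\ref{t:graph} applies for every $\alpha$. Their table of missing patterns for the breast cancer data gives the following counts of jointly observed blocks.
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
 & GE & ME & miRNA & RPPA\\
\hline
Label & 514 & 513 & 492 & 397\\
GE & & 513 & 492 & 397\\
ME & & & 685 & 397\\
miRNA & & & & 379\\
\hline\hline
\end{tabular}
\end{center}
The graph has a five-cycle, and the product form fails because $513\cdot379\ne397\cdot685$. Hence neither Theorem~\ref{t:graph} nor Theorem~\ref{t:product} gives a guarantee. Theorem~\ref{t:share} does: all label shares exceed $0.16$ for $\alpha\ge0.17$, and they exceed $0.68$ at the value $\alpha=0.7$ used in that analysis. This certifies the weights given by the full table. It does not test Assumption~\ref{a:model}.

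\section{Discussion}\label{sec:disc}

Each theorem of Section~\ref{sec:theory} gives a way to make the weights Fisher consistent while keeping the problem convex. One can retain only the terms on a spanning tree of the observation graph. If all pairs of views are observed, one can rescale the association terms to product form. If all views have labels, one can increase $\alpha$ until every label share reaches $0.16$.

Several questions remain. First, these repairs may differ in variance, and we have not compared them. Second, our sample results hold in fixed dimension. A high-dimensional bound on $\|\widehat W-W^*\|_F$ could be combined with the singular value bound of Theorem~\ref{t:share}. Finally, Theorem~\ref{t:graph} characterizes the graphs on which a view can lose a direction. We do not know the corresponding characterization for the complete loss $W_d^*=0$.

\appendix
\section{Proofs of the main results}

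\begin{proof}[Proof of Lemma~\ref{l:reduce}]
Let $X_0=d,X_1,\dots$ be the random walk with transition probabilities $w_{dl}/w_d$, and let $\tau$ be its hitting time of $0$. By connectivity, $\tau$ is finite almost surely. Conditioning on the first step shows that
\[
V_d=\E(B_{X_0}B_{X_1}\cdots B_{X_{\tau-1}})
\]
solves \eqref{eq:system}. The difference $U$ of two solutions satisfies $U_0=0$ and $\|U_d\|\le\sum_l(w_{dl}/w_d)\|U_l\|$. If the largest norm is attained at a view, it is attained at all its neighbors, and hence at $0$. So $U=0$. If the $B_d$ are positive definite and commute, then the products above are positive definite, and so are $V_d$ and $M_d$.

Up to a constant, \eqref{eq:poploss} equals $\frac12\Tr(W^\top GW)-\Tr(W^\top C)$, with blocks
\[
G_{dd}=w_d\Sigma_d,\qquad G_{dl}=-w_{dl}\E(x_dx_l^\top),\qquad C_d=w_{0d}\Delta_d .
\]
If $\Tr(W^\top GW)=0$, then almost surely the scores $W_d^\top x_d$ agree along edges and vanish at the neighbors of $0$. By connectivity $W=0$, so $G\succ0$. Assumption~\ref{a:model} gives $\E(x_dx_l^\top)\Theta_l=\Delta_dB_l$ for $d\ne l$. Therefore, for $W_l=\Theta_lM_l$,
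\[
(GW)_d=\Delta_d\Big(w_dM_d-\sum_{l\ge1}w_{dl}V_l\Big)=w_{0d}\Delta_d=C_d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cancel}]
If consistency fails, then $M_dv=0$ for some model, some view $d$ and some $v\ne0$. Set $f_l=V_lv$. Then $f_0=v$, $f_d=0$, and $g_l=w_l(B_l^{-1}-I)f_l$ for every view. Since $B_l^{-1}\succ I$, this is a cancellation.

Conversely, take a cancellation. If $f_d\ne0$, let
\[
Q_d=\frac{g_dg_d^\top}{\ip{f_d}{g_d}}+\Big(I-\frac{f_df_d^\top}{\|f_d\|^2}\Big).
\]
The two summands are positive semidefinite and have no common null vector, so $Q_d\succ0$. If $f_d=0$, let $Q_d\succ0$ be arbitrary. In both cases $Q_df_d=g_d$. Hence $B_d=(I+Q_d/w_d)^{-1}$ satisfies $0\prec B_d\prec I$ and $f_d=B_d\sum_l(w_{dl}/w_d)f_l$. The uniqueness argument of Lemma~\ref{l:reduce} gives $f_d=V_df_0$. In model \eqref{eq:gauss} we then have $W_d^*f_0=B_d^{-1/2}f_d$.
\end{proof}

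We call a vertex of a cancellation \emph{live} if its vector is nonzero, and \emph{dead} otherwise. By connectivity, some dead view has a live neighbor. A cancellation in $\R^2$ embeds in $\R^{K-1}$ for all $K\ge3$.

\begin{proof}[Proof of Proposition~\ref{p:sample}]
Up to a constant, the smooth part of \eqref{eq:ss} is $\frac12\Tr(W^\top\widehat GW)-\Tr(W^\top\widehat C)$, where $\widehat G-G$ and $\widehat C-C$ are $O_p(n^{-1/2})$. The optimality conditions read $\widehat G\widehat W=\widehat C-Z$, where the rows of $Z$ have norm at most $\max_d\lambda_d$. Thus
\begin{equation}\label{eq:expand}
\widehat W-W^*=G^{-1}(\widehat C-\widehat GW^*-Z)+O_p(n^{-1})=O_p(n^{-1/2}).
\end{equation}
The first claim follows, because $W\mapsto P_W$ is smooth at matrices of full column rank.

For the second claim, take the model of Lemma~\ref{l:cancel} and a dead view $d$ with a live neighbor $k$. Add an independent variable $z\sim N(0,1)$ to view $d$. Since $W_d^*f_0=0$, we have $\|\widehat W_df_0\|=O_p(n^{-1/2})$. The row of $G$ that belongs to $z$ has the single nonzero entry $w_d$. By \eqref{eq:expand}, the $z$-coordinate of $\sqrt n\,w_d\widehat W_df_0$ equals
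\[
n^{-1/2}\sum_{i:\,d\in\Oc_i}z_it_i+O(1)+o_p(1),
\]
where the $O(1)$ term has a nonrandom bound and
\[
t_i=\frac\alpha D\,1\{0\in\Oc_i\}\,\widetilde y_i^\top f_0+\frac{1-\alpha}{D(D-1)}\sum_{l\in\Oc_i\setminus\{0,d\}}x_{il}^\top W_l^*f_0 .
\]
Some pattern containing $d$ and $k$ is shared by a fraction of subjects bounded away from zero. For each such pattern, $t_i$ is, up to a uniform $o_p(1)$, a nonzero linear form in $(u_{y_i},x_{i1},\dots,x_{iD})$. This vector has nonsingular covariance. Hence $n^{-1}\sum t_i^2$ exceeds a positive constant with probability tending to one. Given the $t_i$, the leading term above is centered normal with this variance.

Therefore, with probability bounded away from zero, the $z$-coordinate of $\sqrt n\,\widehat W_df_0$ exceeds one in absolute value while the norm of this vector is at most a constant. On that event, $\col(\widehat W_d)$ contains a unit vector whose $z$-coordinate is bounded away from zero. All vectors in $\col(\Theta_d)$ have $z$-coordinate zero.
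\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:graph}]
\emph{Sufficiency.} Suppose that there is a cancellation but no cycle of length five or more. By \eqref{eq:cancel}, each live view $l$ has a neighbor $\pi(l)$ with $\ip{f_l}{f_{\pi(l)}}>\|f_l\|^2$. In particular $\|f_{\pi(l)}\|>\|f_l\|$, so iterating $\pi$ leads to $0$. The edges $\{l,\pi(l)\}$ thus form a tree $\mathcal T$ on the live vertices. Vectors at adjacent vertices of $\mathcal T$ have positive inner product.

Let $d$ be a dead view whose set $N$ of live neighbors is nonempty. Two members of $N$ at distance three or more in $\mathcal T$ would give a cycle through $d$ of length at least five. Hence the balls of radius one in $\mathcal T$ around the members of $N$ intersect pairwise. Finitely many pairwise intersecting subtrees of a tree have a common vertex (the Helly property). Let $c$ be such a vertex. Then
\[
\ip{f_c}{g_d}=\sum_{l\in N}w_{dl}\ip{f_c}{f_l}>0,
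\]
which contradicts $g_d=0$.

\emph{Necessity.} Take a cycle of length at least five and a shortest path from $0$ to it, possibly of length zero. Choose a vertex $d$ of the cycle other than the endpoint of this path. The rest of the cycle is a path $v_0,\dots,v_m$ with $m\ge3$. It lies in the component $U$ of $0$ in the graph with $d$ removed. Extend it to a spanning tree $\mathcal T$ of $U$, rooted at $0$, with parent map $\pi$ and depth $h$. For $l\in U$, let $v_{j(l)}$ be the vertex of the path nearest to $l$ in $\mathcal T$. Let $N$ be the set of neighbors of $d$ in $U$, which contains $v_0$ and $v_m$.

Put $\beta=\pi/m$ if $j(N)=\{0,m\}$, and $\beta=\pi/(m-1/2)$ otherwise. Define
\[
f_l=4^{-h(l)}\big(\cos(j(l)\beta),\ \sin(j(l)\beta)\big)\quad(l\in U),\qquad f_l=0\quad(l\notin U).
\]
In the first case, the vectors $f_l$, $l\in N$, occupy two opposite rays. In the second case, they include the angles $0$, $j\beta$ and $m\beta$ for some $0<j<m$. The three gaps between these angles are less than $\pi$, so these vectors positively span the plane. In both cases there are $\kappa_l>0$ with $\sum_{l\in N}\kappa_lf_l=0$.

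Give the tree edge $\{l,\pi(l)\}$ the weight $\rho^{-h(l)}$. Give $\{d,l\}$, $l\in N$, the weight $\kappa_l\rho^{-D}$, and give all other edges the weight $\rho^{-D}$. Then $g_d=0$. The other dead vertices have no live neighbors, so they also satisfy \eqref{eq:cancel}. For a live view $l$ we have $h(l)<D$, so as $\rho\to\infty$,
\[
\rho^{h(l)}\ip{f_l}{g_l}\to\ip{f_l}{f_{\pi(l)}-f_l}\ge16^{-h(l)}(4\cos\beta-1)>0,
\]
because $\beta\le2\pi/5$. For large $\rho$ we have a cancellation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:product}]
\emph{Sufficiency.} Let $S=\sum_{l\ge1}c_lV_l$ and $F_d=(w_dB_d^{-1}+c_d^2I)^{-1}\succ0$. System \eqref{eq:system} becomes
\[
V_d=F_d(w_{0d}I+c_dS).
\]
Multiplying by $c_d$ and summing gives
\[
\Big(I-\sum_dc_d^2F_d\Big)S=\sum_dc_dw_{0d}F_d\succ0 .
\]
Since $w_d+c_d^2\ge c_d\sum_lc_l$ and $B_d^{-1}\succ I$, we have $c_d^2F_d\prec(c_d/\sum_lc_l)I$. The matrix in parentheses is therefore positive definite. So $S$ is a product of two positive definite matrices and has positive eigenvalues. It follows that every $V_d$, and hence every $M_d$, is invertible.

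\emph{Necessity.} For $D=2$ the product form always holds. For $D\ge3$, suppose that Spearman's tetrad equations $w_{ik}w_{jl}=w_{il}w_{jk}$ hold for all distinct views $i,j,k,l$. Then $c_d=(w_{di}w_{dj}/w_{ij})^{1/2}$ does not depend on the choice of distinct views $i,j\ne d$, and $c_dc_l=w_{dl}$. So if the product form fails, we can number the views to have
\[
\delta=w_{13}/w_{14}-w_{23}/w_{24}>0 .
\]
Let $e=(0,1)$ and $\eta=(1+\sum_{l\ge1,\,l\ne3}w_{4l})/w_{34}$. For $T>0$ and $\rho\ge1$, set
\[
f_0=\rho e,\quad f_1=\Big(\frac T{w_{14}},1\Big),\quad f_2=\Big(-\frac{T+w_{34}}{w_{24}},1\Big),\quad f_3=(1,-\eta),\quad f_4=0,
\]
and $f_l=e$ for $l\ge5$. Take $w_{0l}=b_l/\rho$ with $b_l>0$ and $b_3=b_4=1$. Then
\[
g_l=b_le+\sum_{k\ge1}w_{lk}(f_k-f_l)-b_lf_l/\rho .
\]
Both coordinates of $g_4$ vanish. Next, $\ip{f_3}{g_3}=\delta T+O(1)$ uniformly in $\rho\ge1$, so we can fix $T$ to make it positive. For the remaining views, $\ip{f_l}{e}=1$. Choosing each $b_l$ large, and then $\rho$ large, gives $\ip{f_l}{g_l}>0$. This is a cancellation.
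\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:share}]
The bounds on $a_*$ are proved in Lemma~\ref{l:chain}.

1. Let $\gamma=\gamma_*$, $B_0=M_0=I$ and $b=\max_{l\ge1}\|B_l\|<1$. Define $q_{00}=1$, $q_{0l}=0$ for $l\ge1$, and
\[
q_{dl}=\gamma^{-1}\big(w_{dl}/w_d-(1-\gamma)1\{l=0\}\big)\qquad(d\ge1).
\]
These are transition probabilities because $a_d\ge1-\gamma$. For all $d\ge0$, we have $M_d=(1-\gamma)I+\gamma\sum_lq_{dl}B_lM_l$. Let $X_0=d,X_1,\dots$ be the Markov process with these transitions. Iterating, we get for a unit vector $v$
\[
v^\top M_dv=(1-\gamma)\,\E\sum_{k\ge0}\gamma^k\ip{v}{c_k},\qquad c_0=v,\quad c_k=B_{X_k}c_{k-1}.
\]
If $X_1=0$, then all $c_k=v$ and the sum is at least $1$. Otherwise $B_{X_1}^2\preceq bB_{X_1}$, and $B_{X_k}^2\preceq B_{X_k}$ for all $k$. So $v,c_1/b,c_2/b,\dots$ is a chain, and Lemma~\ref{l:chain} gives $\sum_{k\ge1}\gamma^k\ip v{c_k}\ge-b$. Hence $\|M_dv\|\ge v^\top M_dv\ge a_*(1-b)$.

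2. We may assume $a>0$. Choose $\gamma\in(\gamma_*,1-a)$ and a planar chain with $c_0=e=(1,0)$ whose sum in \eqref{eq:astar} is negative. Let $A_k=c_kc_k^\top/\ip{c_k}{c_{k-1}}$ if $c_k\ne0$, and $A_k=0$ otherwise. Then $0\preceq A_k\preceq I$ and $c_k=A_kc_{k-1}$. By truncating the sum and perturbing the matrices, we obtain $m\ge1$ and $0\prec A_k\prec I$ with
\[
\sum_{k=0}^m\gamma^ke^\top A_1\cdots A_ke<0 .
\]
Set $f_0=e$, $f_{m+1}=0$ and $f_k=A_k\{(1-\gamma)e+\gamma f_{k+1}\}$ for $k=m,\dots,1$. The last display says that
\begin{equation}\label{eq:neg}
1-\gamma+\gamma\ip e{f_1}<0 .
\end{equation}
In particular $f_1\ne0$. By stopping just before the first zero vector, we may assume that $f_1,\dots,f_m$ are all nonzero. Since $A_k^{-1}\succ I$,
\begin{equation}\label{eq:pull}
\ip{f_k}{(1-\gamma)e+\gamma f_{k+1}-f_k}>0\qquad(1\le k\le m).
\end{equation}
For $k=m$, this also gives $\ip{f_m}{e-f_m}>0$.

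We use $2m+1$ views. Views $1,\dots,m$ carry $f_1,\dots,f_m$, with weights
\[
w_{0k}=(1-\gamma)\rho^k,\quad w_{k,k+1}=\gamma\rho^k\quad(1\le k<m),\qquad w_{0m}=\rho^m .
\]
Views $1',\dots,m'$ have the same weights and carry the reflections of these vectors in the first axis. The last view $d$ has $f_d=0$, $w_{d1}=w_{d1'}=1/2$ and $w_{0d}=-\ip e{f_1}$. All other weights are zero. Then $g_d=0$, and \eqref{eq:neg} gives $a_d>1-\gamma$. As $\rho\to\infty$, the quantity $\rho^{-k}\ip{f_k}{g_k}$ tends to the left side of \eqref{eq:pull} for $k<m$, and to $\ip{f_m}{e-f_m}$ for $k=m$. The label share of view $k$ tends to $1-\gamma$ or to $1$. The same holds for the reflected views. For large $\rho$, we have a cancellation with all label shares above $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ring}]
\emph{The model.} Take $S_1,\dots,S_5$ from Lemma~\ref{l:five}. For $t>0$, set
\begin{equation}\label{eq:T}
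T_2=t^4S_2^{-1},\quad T_3=t^2S_1^{-1},\qquad T_7=t^3S_3,\quad T_6=t^2S_4,\quad T_5=tS_5 .
\end{equation}
Then $T_3T_2+T_5T_6T_7=0$. For small $t$, Lemma~\ref{l:ring} applies with $d=4$ and defines $B_2,B_3,B_5,B_6,B_7$. These matrices tend to zero with $t$. Use model \eqref{eq:gauss} with $B_1=I/2$ and $B_4=bI$, where $b$ is close enough to $1$ for part~1 to hold. Add to view~$4$ an independent vector $z\sim N(0,I_p)$, with $p$ chosen below. Every view has identity covariance. Part~3 follows from Theorem~\ref{t:graph} and Proposition~\ref{p:sample}, since the remaining graph is a tree.

\emph{Optimality conditions.} Rescale \eqref{eq:ss} so that each ring term has coefficient $1/(2m)$. The label term then has coefficient $\omega/(2m)$ for some $\omega>0$. Let $\lambda$ be the rescaled value of $\lambda_4$. Let $\widehat\Gamma$ be the matrix of the quadratic form given by the ring terms, and let $\Gamma=\E\widehat\Gamma$. Neither depends on the tuning parameters. Every edge of the ring has an endpoint in $\{2,3,5,6,7\}$. We can therefore fix $t$, independently of $p$, so that $\|\Gamma-2I\|\le0.1$.

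Let $S$ and $N$ index the two signal variables and the $p$ noise variables of view~$4$. Let $J$ index all variables outside view~$1$. Let $U=J\setminus N$, which has $12$ elements and contains $S$. With $H=\widehat W_1$, the optimality conditions are
\begin{align}
\widehat\Gamma_{JJ}\widehat W_J+\widehat\Gamma_{J1}H+Z_J&=0,\label{eq:kkt1}\\
(\omega\widehat\Sigma+\widehat\Gamma_{11})H+\widehat\Gamma_{1J}\widehat W_J+Z_1&=\omega\widehat\Delta .\label{eq:kkt2}
\end{align}
Here $\widehat\Sigma=I+o_p(1)$ and $\widehat\Delta=I/\sqrt2+o_p(1)$ are computed from the labeled subjects. The rows of $Z$ have norm at most $\lambda$, and $\Tr(Z_S^\top\widehat W_S)=\lambda\|\widehat W_S\|_{1,2}\ge\lambda\|\widehat W_S\|_F$. All stochastic orders below are as $m\to\infty$ for fixed $p$, and are uniform in the tuning parameters.

With probability tending to one, $\widehat\Gamma\succ0$. Then $H=0$ forces $\widehat W_J=0$, and the claim is trivial. So assume $H\ne0$. Let $L=-\Gamma_{JJ}^{-1}\Gamma_{J1}$. In the variables $V_l=\Delta_l^\top W_l$, the equation $\Gamma_{JJ}W_J+\Gamma_{J1}W_1=0$ gives \eqref{eq:ringeq}, and it sets the noise rows to zero. By Lemma~\ref{l:ring}, $L_S=0$, $L_N=0$, and the block $L_3$ is invertible. Define
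\[
\Xi=-\sqrt m(\widehat\Gamma_{JJ}L+\widehat\Gamma_{J1}),\qquad \bar H=\frac H{\|H\|},\qquad (E,\bar Z,\mu)=\frac{\sqrt m}{\|H\|}\big(\widehat W_J-LH,\ Z_J,\ \lambda\big).
\]
The matrix $\Xi$ has mean zero, is $O_p(1)$, and does not depend on the tuning parameters. By \eqref{eq:kkt1}, $\widehat\Gamma_{JJ}E=\Xi\bar H-\bar Z$. Hence $E=O_p(1+\mu)$ and
\begin{equation}\label{eq:E}
\Gamma_{JJ}E=\Xi\bar H-\bar Z+o_p(1+\mu).
\end{equation}
The matrix $\Gamma_{JJ}$ is block diagonal, with blocks $\Gamma_{UU}$ and $\Gamma_{NN}=2I$.

\emph{The signal rows.} Let $\zeta=\|\Xi_U\|_F$. By \eqref{eq:E}, $\|E_U\|_F\le(\zeta+\sqrt{12}\mu)/1.9+o_p(1+\mu)$. The rows $S$ of \eqref{eq:E} then give, with probability tending to one,
\[
\|2E_S+\bar Z_S\|_F\le\zeta+0.1\|E_U\|_F+o_p(1+\mu)\le2\zeta+1+\mu/2 .
\]
If $E_S\ne0$, taking the inner product with $E_S$ shows that the left side is at least $2\|E_S\|_F+\mu$. The distribution of $\zeta$ is tight in $m$ and does not depend on $p$. So there is a constant $C$, independent of $p$, such that $2\zeta+1\le C$ with probability at least $1-\varepsilon/3$. On these events,
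\begin{equation}\label{eq:cases}
\text{either}\quad\widehat W_S=0,\qquad\text{or}\quad\|E_S\|_F\le C/2\ \text{ and }\ \mu\le2C .
\end{equation}

\emph{The conditioning of $H$.} In the second case of \eqref{eq:cases}, both $Z_1$ and $\widehat W_J-LH$ are $o_p(\|H\|)$. Then \eqref{eq:kkt2} gives
\[
H=\omega(\omega\widehat\Sigma+\Psi)^{-1}\widehat\Delta+o_p(\|H\|),\qquad\Psi=\Gamma_{11}+\Gamma_{1J}L .
\]
Since $\Psi$ is a Schur complement of $\Gamma$, its eigenvalues lie in $[1.9,2.1]$. The leading term thus has condition number at most $2.1/1.9+o_p(1)$, uniformly in $\omega$. Hence, with probability tending to one, $\|\bar Hv\|\ge1/2$ for all unit vectors $v$ whenever the second case holds.

\emph{The noise rows.} For $j\in N$,
\[
\Xi_j=m^{-1/2}\Big(\sum_{i:\,\Oc_i=\{3,4\}}z_{ij}x_{i3}^\top L_3+\sum_{i:\,\Oc_i=\{4,5\}}z_{ij}x_{i5}^\top L_5\Big).
\]
These rows converge jointly in distribution to independent centered normal vectors with covariance $L_3^\top L_3+L_5^\top L_5\succ0$. An infinite sequence of such vectors is almost surely dense in $\R^2$. We can therefore fix $p$ so that, for large $m$, with probability at least $1-\varepsilon/3$,
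\[
\min_{\|v\|=1}\max_{j\in N}|\Xi_jv|>A:=4C+2+2C/\varepsilon .
\]
In the second case of \eqref{eq:cases}, the rows $N$ of \eqref{eq:E} now give $2\|E_Nv\|\ge A/2-2C-1=C/\varepsilon$ for all unit $v$, outside an event of vanishing probability. Combining the two cases, for large $m$ and with probability at least $1-\varepsilon$, all the tuning parameters in part~2 satisfy
\[
\|\widehat W_Sv\|\le\varepsilon\|\widehat W_Nv\|\qquad\text{for all }v\in\R^2 .
\]

\emph{The classification error.} By the last display, $\widehat W_S=F\widehat W_N$ for a matrix $F$ with $\|F\|\le\varepsilon$. For a new subject with $x_4=(x_S,z)$, the score $\widehat W_4^\top x_4$ is thus a function of $z+F^\top x_S$. The total variation distance between $N(h,I)$ and $N(0,I)$ is at most $\|h\|/\sqrt{2\pi}$, and $\E(\|x_S\|^2\mid y)=2$. So in each class, the law of $z+F^\top x_S$ is within $\varepsilon$ of $N(0,I)$. No rule based on it is correct with probability above $1/3+\varepsilon$.
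\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:strong}]
We may assume $b>0$. Let $Y_l=-\log T_l$, with $T_l$ as in \eqref{eq:T}. Fix $t$ so small that $Y_2\succ Y_3\succ I$ and $Y_7\succ Y_6\succ Y_5\succ I$. For an integer $N$, replace each $T_l$ on the two arcs by $N$ consecutive copies of $\exp(-Y_l/N)$. At the end of both arcs, append $\tau_NI,\dots,\tau_1I$, where
\[
\tau_k=\sinh(k\eta)/\sinh((k+1)\eta).
\]
Since $\tau_N\to N/(N+1)$ as $\eta\to0$, we can choose $\eta\in(0,1/N)$ with $\tau_N\ge1-1/N$. The products along the two arcs still sum to zero. Each matrix $T_l^{-1}+T_{l^+}$ in Lemma~\ref{l:ring} now has one of the forms
\[
2\cosh(Y/N),\qquad e^{Y/N}+e^{-Y'/N}\ \ (Y\succ Y'),\qquad e^{Y/N}+\tau_NI,\qquad 2\cosh(\eta)I,
\]
where $Y$ and $Y'$ are among the $Y_l$. Each is $\succ2I$; for the middle two, use $e^s\ge1+s$. Each is also $2I+O(1/N)$. So for large $N$, all views on the arcs have $B_l\succeq bI$. Take $B_1=B_d=bI$. Lemma~\ref{l:ring} gives $V_d=0$, and hence $W_d^*=0$, for every $\alpha$.
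\end{proof}

\section{Supporting lemmas}

\begin{lemma}\label{l:chain}
We have $0.84\le\gamma_*<0.85$. Moreover, $\sum_{k\ge0}\gamma_*^k\ip{c_0}{c_k}\ge0$ for every chain in any Euclidean space.
\end{lemma}

\begin{proof}
Write $e=c_0$. The map $c\mapsto(\ip ec,\|c-\ip ec e\|)$ preserves norms and inner products with $e$, and it does not decrease any inner product. It sends a chain to a planar chain with the same sum, so the dimension is irrelevant. The norms along a chain are nonincreasing, so the sum is continuous in $\gamma\in[0,1)$. If $(c_k)$ is a chain, so is $(s^kc_k)$ for $s\in(0,1]$. Hence the set in \eqref{eq:astar} is an interval containing $0$ that is closed in $[0,1)$. It remains to show that it excludes $0.85$ and contains $0.84$.

Let $\gamma=0.85$. Project $e=(1,0)$ successively onto the lines spanned by
\[
(3,4),\quad(0,1),\quad(-1,2),\quad(-1,1),\quad(-2,1),\quad(-4,1),
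\]
and keep the sequence constant afterwards. The first coordinates of $c_1,\dots,c_5$ are $0.36$, $0$, $-0.192$, $-0.288$ and $-0.3456$. That of $c_6$ is below $-0.365$. The sum is less than
\[
1+0.306-0.117-0.150-0.153-0.917<0 .
\]

Now let $\gamma=0.84$. If $\|c'\|^2\le\ip{c'}c$ and $t>1/2$, then
\[
\|c'-tc\|^2+(2t-1)\|c'\|^2=t^2\|c\|^2+2t(\|c'\|^2-\ip{c'}c)\le t^2\|c\|^2 .
\]
Let $h(c)=2.5\ip ec-3.75\|c\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step}
\begin{split}
h(c')&\ge2.5t\ip ec-2.5\|c'-tc\|-3.75\|c'\|\\
&\ge2.5t\ip ec-t\Big(2.5^2+\frac{3.75^2}{2t-1}\Big)^{1/2}\|c\| .
\end{split}
\end{equation}
For $t=5/7$, the square root equals $6.25$ and $\gamma t=0.6$. So \eqref{eq:step} gives $\ip e{c_k}\ge h(c_k)-\gamma h(c_{k+1})$. Summing yields $\sum_{k\ge2}\gamma^k\ip e{c_k}\ge\gamma^2h(c_2)$. For $t=1$, \eqref{eq:step} gives $\gamma h(c_2)\ge2.1\ip e{c_1}-3.8\|c_1\|$. Since $\ip e{c_1}\ge\|c_1\|^2$, we conclude that
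\[
\sum_{k\ge0}\gamma^k\ip e{c_k}\ge1+0.84\big(3.1\|c_1\|^2-3.8\|c_1\|\big)\ge1-0.84\cdot\frac{3.8^2}{12.4}>0 .\qedhere
\]
\end{proof}

The next lemma is a special case of the theorem of \citet{Bal}. We include explicit factors.

\begin{lemma}\label{l:five}
There are positive definite $2\times2$ matrices with $S_5S_4S_3S_2S_1=-I$.
\end{lemma}

\begin{proof}
Let $R$ be the rotation by $2\pi/5$, and let $S=\diag(\sigma,1/\sigma)$ with $\sigma+1/\sigma=3+\sqrt5$. For $S_k=R^kSR^{-k}$, the product equals $(SR^{-1})^5$. The matrix $SR^{-1}$ has determinant one and trace $(3+\sqrt5)\cos(2\pi/5)=2\cos(\pi/5)$. Its eigenvalues are $e^{\pm i\pi/5}$, so its fifth power is $-I$.
\end{proof}

\begin{lemma}\label{l:ring}
In a ring of views, fix a view $d$ that is neither $1$ nor adjacent to $1$, and direct the two arcs from $1$ to $d$. For $l\ne1,d$, let $l^-$ and $l^+$ be the previous and the next view on its arc, and let $T_l\succ0$. Put $T_d=0$. Suppose that $T_l^{-1}+T_{l^+}\succ2I$ for all $l\ne1,d$. Suppose also that the products of the $T_l$ over the interior views of the two arcs, with later factors on the left, sum to zero. Let
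\[
B_l=2(T_l^{-1}+T_{l^+})^{-1}\qquad(l\ne1,d),
\]
and let $0\prec B_d\prec I$ be arbitrary. Then $0\prec B_l\prec I$. For every $V_1$, the equations
\begin{equation}\label{eq:ringeq}
V_l=\tfrac12B_l(V_{l-1}+V_{l+1})\qquad(l\ne1,\text{ indices modulo }D)
\end{equation}
have the unique solution $V_d=0$ and $V_l=T_lV_{l^-}$ for $l\ne1,d$.
\end{lemma}

\begin{proof}
The bounds on $B_l$ are immediate. For $l\ne1,d$, the proposed solution has $V_{l^-}+V_{l^+}=(T_l^{-1}+T_{l^+})V_l$, which is \eqref{eq:ringeq}. At the two neighbors of $d$, it equals the two arc products times $V_1$. These sum to zero, so \eqref{eq:ringeq} holds at $d$ as well. Uniqueness follows as in Lemma~\ref{l:reduce}, with view~$1$ in place of vertex~$0$.
\end{proof}

\end{document}
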